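\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE\bf Supervisor Obfuscation Against Covert Actuator Attackers With Limited Command Eavesdropping: The Decidability Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An obfuscated supervisor has the closed-loop behavior of a given safe supervisor and admits no covert actuator attack that inflicts damage. Its existence is known to be decidable when the attacker reads every control command in full. We allow the attacker to read any fixed subset of the command bits, or not to notice commands at all, and keep the usual assumption that it observes the events it can attack. For each choice of the event sets and readable bits, an explicit test shows the existence problem to be in NL, PSPACE-complete, EXPSPACE-complete or undecidable. In every decidable case, one canonical supervisor of exponential size is a solution whenever a solution exists. Hiding a single command bit can make the problem undecidable over four events. We also determine exactly when a finite automaton for the command and event sequences of all obfuscated supervisors can be computed.
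\end{abstract}

\section{Introduction}

A supervisor that communicates with its plant over a network is exposed to adversaries who take over actuators. A covert adversary does so without ever producing an observation that the supervisor has ruled out. Reading the control commands is of great help to such an adversary, so a natural defense is to conceal some or all of them. One then wants to design supervisors that take advantage of the concealment.

We study this question for discrete-event systems. Earlier results on defense against covert attacks include: 1) synthesis of resilient supervisors of bounded size \cite{LS}, 2) a decision procedure for resilience against smart sensor attacks \cite{Su}, and 3) supervisor obfuscation, also called fortification, which replaces an insecure supervisor by a resilient one with the same closed-loop behavior. Obfuscation was introduced, with a bounded synthesis method, in \cite{ZLS}. The closest work is that of Tai, Lin and Su \cite{TLS22,TLS24}, who construct an automaton encoding all obfuscated supervisors and deduce that their existence is decidable. Two issues remain: 1) both papers assume that every command is read in full, although attackers that do not eavesdrop are established in attack synthesis \cite{LZS}, and 2) the complexity bound in \cite{TLS22} is triply exponential, and its tightness is left open there (Remark IV.3).

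We keep the plant, the detection mechanism and the attack goal of \cite{TLS22,TLS24}, as well as their assumption that attackable events are observed by the attacker. The readable part of a command becomes a parameter. Together with the event sets, it forms the \emph{signature} of an instance. Our contributions are the following.
\begin{enumerate}[1.]
\item We extend the decidability theorem to every signature for which it is true, and prove undecidability for each remaining signature. The decidable signatures include those in which all actuators are attackable and no command bit is readable. We draw the corresponding boundary for the encoding theorem \cite[Theorem IV.3]{TLS22}.
\item Each decidable signature is shown to be in NL, PSPACE-complete or EXPSPACE-complete. The signatures of \cite{TLS22} fall into the first two classes, where the encoding automaton has singly exponential size.
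\end{enumerate}

Several tools come from elsewhere. Our canonical supervisor realizes the infimal controllable and observable superlanguage; see \cite{RW,Mas}. Counting with cycles of prime length goes back to \cite{SM} and is applied to that superlanguage in \cite{Mas}. Simulating polynomial space with a clock and little memory is an idea of \cite{CF}; a related reduction for temporal graphs is in \cite{AMBT}. The EXPSPACE-hardness of universal quantification over an automatic relation is due to \cite{HP}, and we prove the variant we need. Comparing machine configurations through incomparable observations is a classical source of undecidability \cite{PR}.

Section II fixes notation. Section III presents the models, the classes of signatures and the canonical supervisor. Section IV gives the synthesis results and their limits, and Section V concludes. One small example accompanies the development, and the longer proofs are in the appendices.

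\section{Preliminaries}

We use standard notation \cite{CL}. The alphabet is partitioned as $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}=\Sigma_o\dot\cup\Sigma_{uo}$ into controllable and uncontrollable, and into observable and unobservable events. The natural projection onto $\Sigma_o^*$ is $P$, and $\overline L$ is the prefix closure of $L$. Automata are finite and deterministic, with partial transition functions, unless called nondeterministic (NFA). The closed and marked behaviors of $G$ are $L(G)$ and $L_m(G)$. The set of events defined at a state $q$ is $En_G(q)$, and $En_G(X)=\bigcup_{q\in X}En_G(q)$. We write $[i:j]=\{i,\dots,j\}$, and $p_j$ is the $j$-th prime, which is polynomially bounded in $j$.

We use the following textbook facts \cite{Pap}. NL is closed under complement. Nondeterminism does not enlarge PSPACE or EXPSPACE. Truth of quantified Boolean formulas is PSPACE-complete. The Turing machines that accept the blank tape and those that halt and reject it are recursively inseparable: no decidable set contains the former and avoids the latter. Hardness refers to polynomial-time reductions.

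\section{Construction of the Least Control-Equivalent Supervisor}

\subsection{Component models}

\subsubsection{Plant}
The plant is $G=(Q,\Sigma,\xi,q^{init},Q_d)$, with $n=|Q|$. The states in $Q_d$ are the damage states, and the strings in $L_m(G)$ are the \emph{damage strings}.

\subsubsection{Supervisor}
A supervisor $S'$ is an automaton over $\Sigma$ in which uncontrollable events are defined everywhere and unobservable events label only self-loops. Let $O(S')=L(S')\cap\Sigma_o^*$. After observing $w\in O(S')$, it issues the command $S'(w)$, the set of events defined at the state reached by $w$. Commands belong to $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. The bipartite form $BT(S')$ of \cite{TLS22} generates the prefixes of the strings
\begin{equation}\label{eq:bt}
\gamma_0s_0\tau_1\gamma_1s_1\tau_2\cdots\tau_l\gamma_ls_l,
\end{equation}
where $s_i\in(\gamma_i\cap\Sigma_{uo})^*$, $\tau_{i+1}\in\gamma_i\cap\Sigma_o$ and $\gamma_i=S'(\tau_1\cdots\tau_i)$.

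The given supervisor is $S=(Q_s,\Sigma,\xi_s,q_s^{init})$, with $m=|Q_s|$, and $K=L(G||S)$. Throughout, $S$ is \emph{safe}: $K\cap L_m(G)=\varnothing$. This loses nothing in the setting of \cite{TLS22}, where an unsafe $S$ cannot be obfuscated because the attacker can copy the commands.

\subsubsection{Actuator attacker}
The attacker observes $\Sigma_{o,a}\subseteq\Sigma$ and can enable or disable the events in $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$. It reads the command bits of a set $\Sigma_v\subseteq\Sigma_c$: when $\gamma$ is issued, it receives the \emph{command symbol} $\mu(\gamma)=\gamma\cap\Sigma_v$. Even for $\Sigma_v=\varnothing$, it thus notices that a command was sent. We also admit \emph{blind} attackers, for which $\mu(\gamma)=\varepsilon$ and, by convention, $\Sigma_v=\varnothing$. The \emph{signature} is $(\Sigma,\Sigma_c,\Sigma_o,\Sigma_{c,a},\Sigma_{o,a},\mu)$.

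An attacker $\mathcal A$ is an automaton over $\Sigma_{o,a}$ and the command symbols, in which every symbol outside $\Sigma_{c,a}$ is defined at every state.

\subsubsection{Closed loop under attack}
The supervisor issues a command initially and after each observable event that it had enabled, and $\mathcal A$ reads its image under $\mu$. Under the current command $\gamma$, the plant may execute any event $\sigma\in\gamma\cup\Sigma_{c,a}$ defined at its state, synchronizing with $\mathcal A$ if $\sigma\in\Sigma_{o,a}$. If $\sigma\in\Sigma_o-\gamma$, the attack is \emph{detected} and the system halts.

\textbf{Remark III.1:} For a non-blind attacker with $\Sigma_v=\Sigma_c$, this is the system $G||CE^A||BT(S')^A||\mathcal A$ of \cite{TLS22}. As in that paper, the attacker alone decides whether an attackable event is enabled. In particular, it has no operation for forwarding a bit that it cannot read.

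\textbf{Definition III.1 (Resilience):} An attacker is \emph{covert} against $S'$ if no run of the closed loop leads to detection. The supervisor $S'$ is \emph{resilient} if no covert attacker has a run that reaches $Q_d$.

\textbf{Definition III.2 (Obfuscation):} $S'$ is \emph{control equivalent} if $L(G||S')=K$, and \emph{obfuscated} if it is also resilient. The set of obfuscated supervisors is $\mathscr S_e^r(S)$.

\textbf{Problem 1:} Given $G$ and $S$, compute a possibly empty automaton $ONS$ such that
\[
L(ONS)=\bigcup_{S'\in\mathscr S_e^r(S)}L(BT(S')).
\]

\textbf{Problem 2:} Given $G$ and $S$, decide whether an obfuscated supervisor exists, and compute one if so.

Complexity classes below refer to the decision part of Problem 2.

\textbf{Example III.1:} Let $\Sigma=\{u,c,e,z_0,z_1\}$, $\Sigma_{uo}=\{u\}$, $\Sigma_c=\Sigma_{o,a}=\{u,c,e\}$ and $\Sigma_{c,a}=\{u,e\}$. Let
\[
L(G)=\overline{\{z_0ce,\ uz_0ce,\ uz_1ce\}},\quad L_m(G)=\{uz_0ce\},
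\]
and let $S$ disable only $u$. An attacker that reads all bits can enable $u$ and copy the bit of $e$, so no obfuscated supervisor exists. Now let $\Sigma_v=\{u,c\}$, and let $S'$ differ from $S$ only by disabling $e$ after $z_1c$. The attacker cannot tell $uz_0c$ from $uz_1c$, and enabling $e$ after the latter reveals it. Hence $S'$ is obfuscated.

\subsection{Main idea}

Four sets govern the problem:
\begin{align*}
U&=\Sigma_{c,a}\cap\Sigma_{uo},& V&=(\Sigma_{c,a}\cap\Sigma_o)-\Sigma_v,\\
H&=(\Sigma_c-\Sigma_{c,a})\cap\Sigma_{uo},& Z&=\Sigma_o-\Sigma_{o,a}.
\end{align*}
Events in $U$ let the attacker leave $K$ unnoticed. Enabling an event in $V$ may expose it. Events in $Z$ give the supervisor private information. A signature is \emph{concealing} if $U\ne\varnothing$, $V\neq\varnothing$ and $|Z|\ge2$; for a blind attacker, $|Z|\geq1$ suffices. Every signature belongs to exactly one of the following classes.
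\begin{itemize}
\item \emph{Class 1:} not concealing, and one of $U,H,\Sigma_o$ is empty.
\item \emph{Class 2:} not concealing, and $U,H,\Sigma_o$ are all nonempty.
\item \emph{Class 3:} concealing, with $\Sigma_{c,a}=\Sigma_c$ and $\Sigma_v=\varnothing$.
\item \emph{Class 4:} concealing, with $\Sigma_{c,a}\ne\Sigma_c$ or $\Sigma_v\neq\varnothing$.
\end{itemize}
Full eavesdropping gives $V=\varnothing$, hence Class 1 or 2.

In Classes 1--3, we show that removing events from commands preserves resilience as long as it preserves control equivalence. It then suffices to test one supervisor. In Class 4, enabling an event after one observation can force the supervisor to enable it after another, to keep the attacker uncertain. Chains of such obligations simulate a Turing machine.

\subsection{Generation of the least supervisor}

For $w\in P(K)$, put
\begin{align*}
X(w)&=\{\xi(q^{init},s)\mid s\in K,\ P(s)=w\},\\
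b(w)&=(\xi_s(q_s^{init},w),X(w)).
\end{align*}
Put $b(w)=\bot$ for all other $w\in\Sigma_o^*$. These are the states of the completed observer of $G||S$. There are at most $m2^n$ of them, and $b(w\tau)=\delta(b(w),\tau)$ for a function $\delta$ computable in polynomial time. Define $\lo(\bot)=\Sigma_{uc}$, $\hi(\bot)=\Sigma$ and
\begin{align*}
\lo(q_s,X)&=\Sigma_{uc}\cup(En_S(q_s)\cap En_G(X)),\\
\hi(q_s,X)&=En_S(q_s)\cup(\Sigma-En_G(X)).
\end{align*}
For $\sigma\in\Sigma_c$, we have
\begin{equation}\label{eq:lo}
\sigma\in\lo(b(w))\iff(\exists s)\ P(s)=w\wedge s\sigma\in K.
\end{equation}
The next lemma restates the behavior-preserving structure of \cite{TLS22}.

\textbf{Lemma III.1:} $S'$ is control equivalent iff $\lo(b(w))\subseteq S'(w)\subseteq\hi(b(w))$ for all $w\in O(S')$.

\emph{Proof:} By induction on length, $L(G||S')=K$ iff, for each $s$ in both languages, $S'(P(s))$ and $S(P(s))$ agree on the events $\sigma$ with $s\sigma\in L(G)$. For $w\in P(K)$, the two inclusions say that $S'(w)$ and $S(w)$ agree on $En_G(X(w))$. For other $w$, they are vacuous. So the inclusions imply equality of the languages. Conversely, under equality every $s\in K$ lies in both languages, which gives the inclusions. \done

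The \emph{least supervisor} $LS$ has the observer states, starts at $b(\varepsilon)$, issues $\lo(b)$ at $b$, and follows $\delta$ on enabled observable events. Write $S_1\preceq S_2$ if $O(S_1)\subseteq O(S_2)$ and $S_1(w)\subseteq S_2(w)$ for all $w\in O(S_1)$. By Lemma III.1 and induction on $w$, $LS$ is control equivalent and $LS\preceq S'$ for every control equivalent $S'$.

\section{Supervisor Obfuscation Under Limited Eavesdropping}

\subsection{Guarded damage strings}

Fix a supervisor $S'$. A string $s\in L(G)$ is \emph{undetected} if $\sigma\in S'(P(t))\cup U$ for every prefix $t\sigma$ of $s$. Let $L^a(S')$ be the set of these strings. The attacker's \emph{view} of an undetected string is given by $\nu(\varepsilon)=\mu(S'(\varepsilon))$ and the following rule. To obtain $\nu(t\sigma)$ from $\nu(t)$, append $\sigma$ if $\sigma\in\Sigma_{o,a}$, and then append $\mu(S'(P(t\sigma)))$ if $\sigma\in\Sigma_o$.

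\textbf{Definition IV.1 (Trap):} A \emph{trap} is a string $t'\sigma\in L(G)$ with $t'\in L^a(S')$, $\sigma\in\Sigma_{c,a}\cap\Sigma_o$ and $\sigma\notin S'(P(t'))$. It \emph{guards} $s\in L^a(S')$ if $\nu(t')\sigma$ is a prefix of $\nu(s)$. Equivalently, $s$ has a prefix $t\sigma$ with $\nu(t)=\nu(t')$.

The following criterion is the usual argument for supremal attackers; compare the attackability condition in \cite{ZLS}.

\textbf{Lemma IV.1:} $S'$ is resilient iff each undetected damage string is guarded by some trap.

\emph{Proof:} Let $\mathcal T$ be the regular set of words $\nu(t')\sigma$, where $t'\sigma$ is a trap. The closed loop executes $s$ without detection iff $s\in L^a(S')$ and $\nu(s)\in L(\mathcal A)$. Thus $\mathcal A$ is covert iff $L(\mathcal A)\cap\mathcal T=\varnothing$, and a covert attacker permits no guarded string. On the other hand, the words with no prefix in $\mathcal T$ form a nonempty regular prefix-closed language. It is the language of an attacker, since all words of $\mathcal T$ end in $\Sigma_{c,a}$. That attacker is covert and permits every unguarded string of $L^a(S')$. \done

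\textbf{Proposition IV.1:} In Classes 1 and 2, a control equivalent $S'$ is resilient iff $L^a(S')\cap L_m(G)=\varnothing$.

\emph{Proof:} See Appendix \ref{app:plain}. \done

\textbf{Proposition IV.2:} In Classes 1--3, if $S_1$ is control equivalent, $S_2$ is obfuscated and $S_1\preceq S_2$, then $S_1$ is obfuscated.

\emph{Proof:} See Appendix \ref{app:mono}. \done

\textbf{Example IV.1:} With $\Sigma_v=\{u,c\}$, Example III.1 is in Class 4. Under $S'$, the trap $uz_1ce$ guards the damage string. The supervisor $LS$ disables $c$ after $z_1$. It has no trap and is not resilient, so Proposition IV.2 fails in Class 4. If $c$ is made attackable and $\Sigma_v=\varnothing$, the signature is in Class 3. Then $uz_1c$ is a trap of $LS$, and it guards the damage string.

\subsection{Generation of obfuscated supervisors}

\textbf{Theorem IV.1:} In Classes 1--3, an obfuscated supervisor exists iff $LS$, which has at most $m2^n$ states, is one. This can be decided in NL for Class 1, in PSPACE for Class 2, and in EXPSPACE for Class 3.

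\emph{Proof:} See Appendix \ref{app:upper}. \done

\textbf{Theorem IV.2:} Problem 1 is solvable by an algorithm in Classes 1 and 2, with $O(m4^n|\Gamma|)$ states. It is also solvable by an algorithm in Class 3 if the attacker is not blind.

\emph{Proof:} See Appendix \ref{app:ons}. \done

\textbf{Remark IV.1:} In Class 3, a guard relates different observation sequences. We therefore do not claim that an arbitrary selection of commands from $ONS$ is resilient. Theorem IV.1 supplies a resilient one.

\subsection{Limits of supervisor obfuscation}

Each of the next results holds for \emph{every fixed} signature in the class concerned. In all constructions, $S$ is safe and not resilient.

\textbf{Proposition IV.3:} In Class 2, Problem 2 is PSPACE-hard, even if $S$ has one state.

\emph{Proof:} See Appendix \ref{app:pspace}. \done

\textbf{Proposition IV.4:} In Class 3, Problem 2 is EXPSPACE-hard, even if $S$ has two states.

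\emph{Proof:} See Appendices \ref{app:code} and \ref{app:exp}. \done

\textbf{Proposition IV.5:} In Class 4, Problem 2 is undecidable.

\emph{Proof:} See Appendices \ref{app:code} and \ref{app:und}. \done

\textbf{Proposition IV.6:} In Class 3 with a blind attacker, the language in Problem 1 need not be regular.

\emph{Proof:} See Appendix \ref{app:nonreg}. \done

\textbf{Theorem IV.3:} Fix a signature with $\Sigma_{c,a}\subseteq\Sigma_{o,a}$, and consider instances with a safe supervisor $S$.
\begin{enumerate}[1.]
\item Problem 2 is in NL for Class 1, PSPACE-complete for Class 2, EXPSPACE-complete for Class 3, and undecidable for Class 4.
\item An algorithm for Problem 1 exists iff the signature is in Class 1 or 2, or is in Class 3 and not blind.
\end{enumerate}

\emph{Proof:} Item 1 combines Theorem IV.1 and Propositions IV.3--IV.5. For item 2, use Theorem IV.2 and Proposition IV.6. In Class 4, an algorithm for Problem 1 followed by an emptiness test would decide Problem 2. \done

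\textbf{Remark IV.2:} The difficulty is not monotone in $\Sigma_v$. Take $\Sigma=\{u,e,z_0,z_1\}$, $\Sigma_{uo}=\{u\}$ and $\Sigma_c=\Sigma_{c,a}=\Sigma_{o,a}=\{u,e\}$. Problem 2 is in NL for $\Sigma_v=\{u,e\}$, undecidable for $\Sigma_v=\{u\}$, and EXPSPACE-complete for $\Sigma_v=\varnothing$.

\textbf{Corollary IV.1:} In Class 4, no computable function of $G$ and $S$ bounds the size of a smallest obfuscated supervisor on the solvable instances.

\emph{Proof:} Control equivalence and the condition of Lemma IV.1 are decidable for a given candidate. A computable bound would thus decide Problem 2 by enumeration. \done

\section{Conclusions}

We have determined how far the assumption of full command eavesdropping can be weakened in the theorems of \cite{TLS22,TLS24}. Wherever obfuscation is decidable, the least control equivalent supervisor solves it. Elsewhere, no computable size bound makes bounded synthesis complete. The classification concerns actuator attackers that observe their attackable events. We do not classify limited eavesdropping without that assumption or in the presence of sensor attacks.

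\appendices

\section{Proof of Proposition IV.1}\label{app:plain}

If $U=\varnothing$, then $L^a(S')=K$ contains no damage string, and both sides hold by Lemma IV.1. Otherwise, it suffices to show that no string is guarded. Suppose that $t\sigma$ is undetected, $t'\sigma$ is a trap and $\nu(t)=\nu(t')$. Since $\sigma$ is observable,
\begin{equation}\label{eq:diff}
\sigma\in S'(P(t))-S'(P(t')).
\end{equation}
Equal views show the same readable bits of the current command. Hence $\sigma\notin\Sigma_v$ and $V\ne\varnothing$. As the signature is not concealing, either $Z=\varnothing$, or $Z=\{z\}$ and the attacker is not blind.

In the first case, the view lists all observable events. In the second, the occurrences of $z$ correspond to the command symbols, other than the first, that do not immediately follow an event of $\Sigma_o$ in the view. In both cases, the view determines the projection. So $P(t)=P(t')$, contradicting (\ref{eq:diff}). \done

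\section{Proof of Proposition IV.2}\label{app:mono}

We have $L^a(S_1)\subseteq L^a(S_2)$, which settles Classes 1 and 2 by Proposition IV.1.

In Class 3, $\mu$ is constant, so views do not depend on the supervisor. Let $s\in L^a(S_1)$ be a damage string. By Lemma IV.1, some trap $t'\sigma$ of $S_2$ guards it. This trap lies outside $L^a(S_2)$, hence outside $L^a(S_1)$. Let $t''\tau$ be its shortest prefix outside $L^a(S_1)$. Then $\tau\notin S_1(P(t''))\cup U$. So $\tau$ is controllable, hence attackable, and it is observable because $\tau\notin U$. Thus $t''\tau$ is a trap of $S_1$.

Since $\tau\in\Sigma_{o,a}$, the word $\nu(t'')\tau$ is a prefix of $\nu(t')\sigma$, and therefore of $\nu(s)$. So $s$ is guarded under $S_1$, and Lemma IV.1 applies. \done

\section{Proof of Theorem IV.1}\label{app:upper}

The first claim follows from Proposition IV.2, because $LS\preceq S'$ for every control equivalent $S'$. By the facts in Section II, it remains to test nondeterministically, within the stated space, that $LS$ is not resilient.

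\emph{Class 1.} We use Proposition IV.1. If $U=\varnothing$, then $LS$ is resilient. If $H=\varnothing$, every unobservable event is uncontrollable or in $U$. Then (\ref{eq:lo}) shows that $s\in L(G)$ is undetected iff
\[
P(s)\in O(LS)=P(K)(\Sigma_o\cap\Sigma_{uc})^*.
\]
This language has an NFA with $\varepsilon$-moves on the states of $G||S$ and one extra state. A damage string is found by reachability in its product with $G$. If $\Sigma_o=\varnothing$, guess a path of $G$ to $Q_d$. For each event of $\Sigma_c-U$ on it, verify (\ref{eq:lo}) by guessing a path of $G||S$. These tests use logarithmic space.

\emph{Class 2.} Guess an undetected damage string event by event. Only the current states of $G$ and $LS$ are stored.

\emph{Class 3.} While guessing the string $s$, also store the set $\Theta(s)$ of state pairs of $G$ and $LS$ reached by undetected strings with view $\nu(s)$. It has at most $nm2^n$ elements and is updated by the subset construction. Refuse to append an event $\sigma\in V$ if, for some pair in $\Theta(s)$, it is defined in $G$ and disabled by $LS$. Exactly the unguarded undetected strings can be guessed, so Lemma IV.1 applies. \done

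\section{Proof of Theorem IV.2}\label{app:ons}

Consider a prefix $t$ of a string of the form (\ref{eq:bt}), now with arbitrary commands $\gamma_i\in\Gamma$. Put $b_i=b(\tau_1\cdots\tau_i)$, and call $t$ \emph{consistent} if each of its commands satisfies $\lo(b_i)\subseteq\gamma_i\subseteq\hi(b_i)$. An automaton storing $b_i$ and $\gamma_i$ checks the form and the consistency of $t$.

Let $\tau_l$ be the last observable event of a consistent $t$, with $l=0$ if there is none. If $t$ stops before $\gamma_l$, set $\gamma_l=\lo(b_l)$. Let $S_t$ issue $\gamma_i$ after $\tau_1\cdots\tau_i$ for $i\le l$, and $\lo(b(w))$ after every other observation $w$. It needs only $l+1$ states in addition to the observer states. It is control equivalent, and $t\in L(BT(S_t))$.

If $t\in L(BT(S'))$ for an obfuscated $S'$, then Lemma III.1 shows that $t$ is consistent and $S_t\preceq S'$. By Proposition IV.2, the language in Problem 1 is therefore
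\[
\{t\mid t\text{ is consistent and }S_t\text{ is resilient}\}.
\]
It is prefix-closed, so trimming any deterministic recognizer for it gives $ONS$.

\emph{Classes 1 and 2.} Let $W(b)$ be the set of plant states from which no undetected string reaches $Q_d$ when $LS$ is started at $b$. These sets are computed by reachability on pairs of plant and observer states. Define $Y_0=\{q^{init}\}$ and
\[
Y_i'=\xi\big(Y_i,((\gamma_i\cup U)\cap\Sigma_{uo})^*\big),\quad Y_{i+1}=\xi(Y_i',\tau_{i+1}).
\]
The observation of an undetected string either remains a prefix of $\tau_1\cdots\tau_l$, or departs from it once and for all, after which $S_t$ acts as $LS$. By Proposition IV.1, $S_t$ is resilient iff, for each $i\le l$,
\[
Y_i'\cap Q_d=\varnothing\quad\text{and}\quad\xi(Y_i',\tau)\subseteq W(\delta(b_i,\tau))
\]
for all $\tau\in\gamma_i\cap\Sigma_o$, except $\tau=\tau_{i+1}$ when $i<l$. A deterministic automaton checks this by storing $(b_i,Y_i)$ and, once read, $\gamma_i$. It has $O(m4^n|\Gamma|)$ states.

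\emph{Class 3, not blind.} Give each $s\in L^a(S_t)$ the \emph{round} $|P(s)|$ and the \emph{type} $(\xi(q^{init},s),b(P(s)),\beta)$, where the bit $\beta$ is $1$ iff $P(s)$ is a prefix of $\tau_1\cdots\tau_l$. The set of possible types is finite and independent of $t$. In round $i$, the command in force at type $(q,b,\beta)$ is $\gamma_i$ if $\beta=1$, and $\lo(b)$ otherwise.

Let $\Theta(s)$ be the set of types of undetected strings with view $\nu(s)$. All these strings have the same round $i$, because their common view contains $i+1$ command symbols. Consequently, the type of $s$, the set $\Theta(s)$, an event $\sigma$, and those of $\gamma_i,\tau_{i+1},\gamma_{i+1}$ that exist determine:
\begin{enumerate}[1)]
\item whether $s\sigma$ is undetected, and if so its type and $\Theta(s\sigma)$;
\item whether there is a trap $t'\sigma$ with $\nu(t')=\nu(s)$.
\end{enumerate}
An NFA can thus guess an unguarded damage string of $S_t$ by $\varepsilon$-moves, reading $t$ one round ahead. After round $l$, all bits $\beta$ are $0$, and it continues without input. By Lemma IV.1, it accepts a consistent $t$ iff $S_t$ is not resilient. Complement it and intersect with the consistent strings. \done

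\section{Proof of Proposition IV.3}\label{app:pspace}

A \emph{residue program} consists of positive integers $d,T$ in unary, a finite state set with an initial state $\kappa_0$ and an accepting state, and two explicit tables $\mathrm{ask}$ and $\mathrm{next}$, where $\mathrm{ask}$ has values in $[1:d]$. Its run is
\[
\kappa_{s+1}=\mathrm{next}\big(\kappa_s,\ \lfloor s/T\rfloor\bmod p_{\mathrm{ask}(\kappa_s)}\big).
\]
Thus, during the $T$ steps of \emph{phase} $i=\lfloor s/T\rfloor$, it can query the residues of $i$.

\textbf{Step 1: Acceptance by residue programs is PSPACE-hard.}
Take a formula $\mathsf Q_1x_1\cdots\mathsf Q_dx_d\,\varphi$ with $\varphi$ in conjunctive normal form. We describe a procedure with logarithmic work space and polynomial time per phase. The formula and some precomputed tables are its read-only input. A step counter pads the phases to a common length $T$. Its polynomially many configurations are the program states.

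First, the procedure can compute any bit of the phase number $i<2^d$. Let $M=p_1\cdots p_d\ge2^d$. Tabulate the numbers $g_{j,a}\in[0:M-1]$ congruent to $a$ modulo $p_j$ and to $0$ modulo the other primes, and the numbers $\rho M$ for $\rho\in[0:d-1]$. By the Chinese remainder theorem,
\[
i=\sum_{j=1}^d g_{j,\,i\bmod p_j}-\rho M,
\]
where $\rho$ is the largest value in $[0:d-1]$ that makes the right side nonnegative. For each $\rho$, addition column by column yields the sign and any required bit. The carry lies in $[-1:d]$, and residues are queried again whenever needed.

Identify phase $i$ with its bits $x_1\cdots x_d$, most significant first. Say that true \emph{settles} $\exists$ and false settles $\forall$. Phase $0$ is \emph{active}. In an active phase, compute $v=\varphi(x)$ and find the largest $k$ such that $x_k=0$ and $v$ does not settle $\mathsf Q_k$. If there is none, stop and accept iff $v$ is true. Otherwise, store $k$ and wait for the next phase whose $k$-th bit is $1$. That phase, $x_1\cdots x_{k-1}10\cdots0$, is the next active one.

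Let $val(x_1\cdots x_j)$ be the value of the formula with its first $j$ variables so assigned. Active phases satisfy this invariant: whenever $x_j=1$, the value $val(x_1\cdots x_{j-1}0)$ does not settle $\mathsf Q_j$. It holds in phase $0$. Assume it in an active phase, and put $k=0$ if the search fails. For each $j>k$, either $x_j=1$ and the invariant applies, or $v$ settles $\mathsf Q_j$. Descending from $j=d$ gives $val(x_1\cdots x_k)=v$. For $k>0$, this proves the invariant for the next active phase. For $k=0$, it proves the answer correct. Active phases increase and stay below $2^d$, so the procedure stops.

\textbf{Step 2: Reduction to Problem 2.}
Choose $o\in\Sigma_o$, $h\in H$ and $u\in U$. List all pairs $(j,a)$ with $j\in[1:d]$ and $a\in[0:p_j-1]$ as $(j_k,a_k)$, $k\in[0:D-1]$. Call a time $\theta=sD+k$, with $k\in[0:D-1]$, \emph{$j$-marked} if $j_k=j$ and $\lfloor s/T\rfloor\equiv a_k\pmod{p_j}$. This property has period $p_jTD$.

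Put $B_k=o^kho^{D-k}$. The damage strings are $uoh$ and the strings $uooB_{k_0}\cdots B_{k_r}$ such that the program, when given the answers $a_{k_0},\dots,a_{k_r}$, asks $j_{k_0},\dots,j_{k_r}$ and ends in its accepting state. Let $L(G)$ be the prefix closure of the damage strings together with
\[
h^jo^*\cup\{h^jo^{2+\theta}h\mid\theta\text{ is $j$-marked}\},\qquad j\in[1:d].
\]
A plant of polynomial size uses one cycle for each $j$ and, after $u$, stores a program state and its progress through a block. Let $S$ disable only $u$. It is safe, and it is not resilient because of $uoh$.

By (\ref{eq:lo}), $LS$ enables $o$ after every word of $o^*$ and disables $h$ after the word $o$. It enables $h$ after $o^{2+sD+k}$ iff $a_k=\lfloor s/T\rfloor\bmod p_{j_k}$. Thus $uoh\notin L^a(LS)$, and any other damage string is undetected iff all its answers are correct. By Proposition IV.1 and Theorem IV.1, an obfuscated supervisor exists iff the program does not accept. \done

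\section{Coding for Concealing Signatures}\label{app:code}

Choose $u\in U$ and $e\in V$. If the attacker is not blind, let $z_0,z_1$ be distinct events of $Z$. If it is blind, choose $z\in Z$ and use the strings $z_0=ze$ and $z_1=zze$. The definitions give the following properties.
\begin{enumerate}[C1)]
\item Both $z_0$ and $z_1$ lie in $\Sigma_o^+$. Neither is a prefix of the other, and neither begins with $e$.
\item Two undetected strings that differ only by exchanges of $z_0$ and $z_1$ have the same view, provided all commands issued along them have the same image under $\mu$.
\item If $s\in L(G)$ and some string of $K$ coincide after erasing $u$ from both, then $s$ is undetected under every control equivalent supervisor.
\end{enumerate}
For $x,y\in\{0,1\}^l$ with $l\ge1$, put
\[
[x]=z_{x_1}\cdots z_{x_l},\qquad [x,y]=u^{1+y_1}z_{x_1}\cdots u^{1+y_l}z_{x_l}.
\]
The events of $[x,y]$ reveal $x$ to the supervisor and $y$ to the attacker. A relation on binary words is \emph{synchronous} if an automaton recognizes its pairs letter by letter, with a padding symbol after the shorter word.

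\section{Proof of Proposition IV.4}\label{app:exp}

\textbf{Step 1: An auxiliary problem.}
We are given an automaton for a nonempty synchronous relation $R$ on nonempty binary words of equal length, and an NFA $\mathcal N$. Call $y$ \emph{good} if
\[
\varnothing\neq\{x\mid(x,y)\in R\}\subseteq L_m(\mathcal N).
\]
We show that the existence of a good word is EXPSPACE-hard.

Take a deterministic Turing machine and an input on which it uses fewer than $2^d$ cells, with $d$ polynomial in the input length. Let $M=p_1\cdots p_d$. Configurations are written with the machine state attached to the scanned cell, and halting configurations repeat. A \emph{candidate} is a word $y=\#r_0\#\cdots\#r_k\#$ whose rows $r_i$ are words of cell symbols, such that $r_0$ is the initial configuration with any number of trailing blanks and $r_k$ contains the accepting state. Positions are numbered from $0$.

Let $(x,y)\in R$ iff $y$ is a candidate and $x$ is a copy of $y$ with one annotation. An annotation is either an index $j\in[1:d]$ at position $0$, or two marks at positions $i<i'$.

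Given an index $j$, $\mathcal N$ accepts iff every position carrying $\#$ is a multiple of $p_j$. Given two marks, it accepts iff some $p_j$, which it guesses, does not divide $i'-i$, or both of the following hold:
\begin{enumerate}[1)]
\item if $y_i=\#$, then $y_{i'}=\#$;
\item if $y_i\ne\#$ and exactly one position in $[i+1:i']$ carries $\#$, then $y_{i'}$ is the successor cell symbol determined by $y_{i-1}y_iy_{i+1}$.
\end{enumerate}
Both automata have polynomial size. Taken over all annotations, the index tests and condition 1) say that $\#$ occurs exactly at the positions divisible by $M$. Given this, condition 2) says that each row is the successor of the preceding one. So a candidate is good iff it is an accepting computation on $M-1$ cells. Finally, encode all plain and annotated symbols by binary blocks of one common length.

\textbf{Step 2: Reduction to Problem 2.}
Give $\mathcal N$ a single initial state $k_0$, complete it with a rejecting sink, and number its states. Let $L_m(G)=\{[x,y]e\mid(x,y)\in R\}$. Let $L(G)$ be the prefix closure of $L_m(G)$ together with the strings
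\[
z_{x_1}u^{k_1}\cdots z_{x_l}u^{k_l}
\]
for all nonempty paths $k_0\xrightarrow{x_1}k_1\cdots\xrightarrow{x_l}k_l$ of $\mathcal N$, each followed by $e$ if $k_l$ is accepting. The powers of $u$ name the nondeterministic choices, so $G$ is deterministic and of polynomial size. Let $S$ disable $u$ before the first observation and disable nothing else. Then $K$ consists of the strings of $L(G)$ that do not begin with $u$. The supervisor $S$ is safe. It is not resilient, since it has no traps and $R\ne\varnothing$.

By (\ref{eq:lo}) and C1, $e\in LS([x])$ iff $x\in L_m(\mathcal N)$. By C3, $[x,y]$ is undetected for each $(x,y)\in R$. Hence, under $LS$, the string $[x,y]e$ is undetected if $x\in L_m(\mathcal N)$ and is a trap otherwise. There are no other traps.

The view of $[x,y]$ is $\varnothing\prod_i(u^{1+y_i}\varnothing)$, where $\varnothing$ is the only command symbol, or $\prod_i(u^{1+y_i}e)$ in the blind case. Every factor begins with $u$. So a trap $[x',y']e$ guards an undetected $[x,y]e$ iff $y'=y$. By Lemma IV.1 and Theorem IV.1, an obfuscated supervisor exists iff there is no good word. \done

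\section{Proof of Proposition IV.5}\label{app:und}

\textbf{Step 1: Invariants of a machine.}
Let $\mathcal M$ be a deterministic Turing machine with a one-way infinite blank tape and a nonhalting initial state. Encode its cell symbols, including those carrying a state, and an end marker by binary blocks of equal length that begin with $1$. Let $C$ consist of the codes of words of cell symbols followed by the end marker. Then $C$ is infinite, regular and prefix-free, and its words begin with $1$. Let $I,F\subseteq C$ be the disjoint regular sets of initial and rejecting configurations, on tapes of any finite length.

We use two versions of a synchronous relation $R\subseteq C\times C$. In the \emph{length-preserving} version, $(x,x')\in R$ iff one machine step within the represented tape leads from $x$ to $x'$. In the \emph{shrinking} version, the step is followed by deletion of the last cell, which must then be blank and not scanned. An \emph{invariant} is a set $J\subseteq C$ with
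\[
I\subseteq J,\qquad R(J)\subseteq J,\qquad J\cap F=\varnothing.
\]

In either version, every word of $R^i(I)$ represents the configuration of $\mathcal M$ after $i$ steps. If $\mathcal M$ accepts after $T$ steps, then $\bigcup_{i\le T}R^i(I)$ is an invariant. It is regular, because images under synchronous relations preserve regularity. If $\mathcal M$ rejects, a sufficiently long initial word leads to $F$, so there is no invariant.

By recursive inseparability, it suffices to construct $G$ and $S$ such that each obfuscated supervisor yields an invariant, and each regular invariant yields an obfuscated supervisor.

\textbf{Step 2: The case $\Sigma_{c,a}\ne\Sigma_c$.}
Choose $c\in\Sigma_c-\Sigma_{c,a}$. It may be observable or unobservable, and it may occur in $z_0$ or $z_1$. Use the shrinking relation. For $x\in C$ of length $l$ and $|y|\le l$, pad $y$ with zeros to length $l$ and put
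\[
\langle x,y\rangle=u^{1+y_1}z_{x_1}\,ce\,u^{1+y_2}z_{x_2}\,ce\cdots ce\,u^{1+y_l}z_{x_l}.
\]
Let $\langle x\rangle$ be this string with $u$ erased. The damage strings are:
\begin{enumerate}[D1)]
\item $\langle x,x'\rangle$, for $x\in C$ and $x'\in I$ with $|x'|<|x|$;
\item $\langle x,x'\rangle c$, for $(x,x')\in R$;
\item $\langle x,x\rangle c$, for $x\in F$.
\end{enumerate}
Let $L(G)$ be the prefix closure of these strings, the strings $\langle x\rangle$, and the \emph{decoys} $\langle x,x\rangle ce$, for $x\in C$. Both $L(G)$ and $L_m(G)$ are effectively regular. Let $S$ disable only $u$. Then $K=\overline{\{\langle x\rangle\mid x\in C\}}$. The supervisor $S$ is safe, has no traps, and is not resilient.

\emph{From a supervisor to an invariant.} Let $S'$ be obfuscated, and put
\[
J=\{x\in C\mid c\in S'(P(\langle x\rangle))\}.
\]
By C3, each $\langle x,y\rangle\in L(G)$ is undetected. As $c$ is not attackable, only decoys can be traps. The decoy of $x''$ can be a trap only if $x''\in J$.

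Suppose that this decoy guards $\langle x,y\rangle$ or $\langle x,y\rangle c$. The attacker observes both $u$ and $e$. Comparing their occurrences in the two strings shows that $|x''|<|x|$ and that $x''$ is a prefix of the padded word $y$. Since $C$ is prefix-free, a string of form D1 or D2 can be guarded only by the decoy of $x'$, and a string of form D3 cannot be guarded.

Now apply Lemma IV.1. Strings of form D1 are undetected and exist for each $x'\in I$, so $I\subseteq J$. Strings of form D2 with $x\in J$ are undetected, so $R(J)\subseteq J$. Strings of form D3 with $x\in J$ would be undetected, so $J\cap F=\varnothing$.

\emph{From an invariant to a supervisor.} Let $J$ be a regular invariant. Let $S'$ issue $\Sigma-\{u\}$, with two exceptions for each $x\in C$:
\begin{itemize}
\item it also disables $e$ after $P(\langle x\rangle c)$;
\item if $x\notin J$, it also disables $c$ after $P(\langle x\rangle)$.
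\end{itemize}
These conditions are regular, so $S'$ is finite. By C1 and prefix-freeness of $C$, the word $P(\langle x\rangle)$ is a prefix of $P(\langle\tilde x\rangle)$, for $x,\tilde x\in C$, only if $x=\tilde x$. Moreover, $\langle x\rangle$ ends in an observable event. So no exception applies after a proper prefix of any $\langle\tilde x\rangle$, and $S'$ is control equivalent.

An undetected damage string has form D1, or form D2 with $x\in J$. In both cases, $x'\in J$ and $|x'|<|x|$. Thus $t'e$ is a trap, where $t'=\langle x',x'\rangle c$. Let $te$ be the prefix of the damage string that ends with its $|x'|$-th separator $ce$. The strings $t$ and $t'$ differ only by exchanges of $z_0$ and $z_1$. Every command issued along them is $\Sigma-\{u\}$ or $\Sigma-\{u,e\}$, and $e\notin\Sigma_v$. By C2, $\nu(t)=\nu(t')$. So the damage string is guarded, and $S'$ is resilient.

\textbf{Step 3: The case $\Sigma_{c,a}=\Sigma_c$ and $\Sigma_v\ne\varnothing$.}
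The attacker is not blind, and $z_0,z_1$ are uncontrollable because $\Sigma_c\subseteq\Sigma_{o,a}$. Choose $c\in\Sigma_v$. Then $c\notin\{e,z_0,z_1\}$, but $c=u$ is allowed. Use the length-preserving relation, and let
\[
L_m(G)=\{[x,x']z_0e\mid(x,x')\in R\}.
\]
Let $L(G)$ be the prefix closure of $L_m(G)$ together with:
\begin{itemize}
\item $[x]z_0e$ for $x\in C$, and $[x]c$ for $x\in I\cup F\cup0^+$;
\item the decoys $[y,y]z_1e$ and $[0^{|y|},y]z_1e$ for $y\in C$.
\end{itemize}
The supervisor $S$ disables exactly $u$ and $c$, except that it enables $c$ after $[x]$ for $x\in I$. It is safe. It is not resilient, because it never disables $e$.

\emph{From a supervisor to an invariant.} Let $S'$ be obfuscated, and put $J=\{x\in C\mid c\in S'([x])\}$. Control equivalence gives $I\subseteq J$, $J\cap F=\varnothing$, and $c\notin S'([0^l])$ for all $l\geq1$.

Let $x\in J$ and $(x,x')\in R$. The damage string $[x,x']z_0e$ is undetected by C3. Its only observable attackable event is the final $e$, so there is a trap $t'e$ with $\nu(t')=\nu([x,x']z_0)$. By C3 again, the only strings ending in $e$ that can be traps are decoys. Hence $t'=[\tilde x,y]z_1$ with $\tilde x\in\{y,0^{|y|}\}$. The occurrences of $u$ between command symbols give $y=x'$. The penultimate command symbol contains $c$, because $x\in J$. So $c\in S'([\tilde x])$, which excludes $\tilde x=0^{|y|}$. Therefore $x'\in J$, and $J$ is an invariant.

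\emph{From an invariant to a supervisor.} Let $J$ be a regular invariant. Define $S'$ as $S$, with $J$ in place of $I$, and let it also disable $e$ whenever the last observation is $z_1$. It is control equivalent: $u$ is disabled initially, $J\cap(I\cup F\cup0^+)=I$, and every $e$ in a string of $K$ follows $z_0$. All decoys are traps of $S'$.

Let $x\in C\cup0^+$. Neither a proper prefix of $x$ nor a one-letter extension of $x$ lies in $C$. Thus, along the observation $[x]z_i$, every command symbol equals $\Sigma_v-\{u,c\}$, except that the symbol after $[x]$ also contains $c$ if $x\in J$. Consider a damage string $[x,x']z_0e$. If $x\in J$, then $x'\in J$, and $[x',x']z_1e$ guards it. If $x\notin J$, then $[0^{|x'|},x']z_1e$ guards it. By Lemma IV.1, $S'$ is resilient.

Steps 2 and 3 cover all of Class 4. \done

\section{Proof of Proposition IV.6}\label{app:nonreg}

Choose $u\in U$, $e\in V$ and $z\in Z$. In Class 3, $z$ is uncontrollable. Let $L_m(G)=(uz)^+e\cup(uzz)^+e$ and $L(G)=\overline{L_m(G)}$, and let $S$ disable only $u$. Then $K=\{\varepsilon\}$, and $S'$ is control equivalent iff $u\notin S'(\varepsilon)$.

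The strings with view $u^k$ that can be continued by $e$ are $(uz)^k$ and $(uzz)^k$, and both are undetected. By Lemma IV.1, $S'$ is resilient iff there is no $k\ge1$ with $e\in S'(z^k)\cap S'(z^{2k})$. Put $\gamma=\Sigma_{uc}$ and $\gamma'=\Sigma_{uc}\cup\{e\}$. For $i,j\ge1$, the string
\[
(\gamma z)^i\gamma'z(\gamma z)^{j-1}\gamma'
\]
requires $e$ to be enabled after $z^i$ and $z^{i+j}$, and $e$ may be disabled everywhere else. So it belongs to the language in Problem 1 iff $i\ne j$. That language is therefore not regular. \done

\end{document}
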